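# Exact Overfitting and Feature Collapse in Time-Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-contrastive learning (TCL) solves nonlinear ICA when every time segment contains infinitely many observations. A longer recording, however, usually provides more segments of the same length. We study TCL with $m$ features and $T\to\infty$ segments of length $\ell$. We first determine exactly how much the objective overfits: by $(\lfloor m/2\rfloor+o(1))\log T$ nats per segment, unless $m\ge 2\ell-1$, in which case all labels are memorized. Any fixed sigmoid, tanh, softplus or ELU network attains this value. Knowing the constant lets us describe all maximizers. With short segments and even $m$, *every* linear combination of the learned features becomes uncorrelated with the quantities to be recovered, even if the network can represent them. In contrast, fixed piecewise-linear networks are consistent as soon as $\ell\to\infty$, however slowly, and this condition is necessary. Thus, replacing ReLU by softplus can turn source recovery into total collapse.

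## 1 Introduction

Nonlinear independent component analysis (ICA) is not identifiable from i.i.d. data [2]. Hyvärinen and Morioka [1] overcame this obstacle by using nonstationarity. Their method, TCL, trains a network to tell which time segment an observation comes from. The last hidden layer then gives point-wise functions of the sources, up to an affine map. The idea has since been extended to auxiliary variables [3, 4], hidden states [5], and other classification tasks [6].

These are results about population distributions. For TCL, this means infinitely long segments. The simulations in [1] take another route: the segment length stays at 512 while the number of segments increases, and the results suggest convergence. Each new segment brings its own classifier weights, so this is an incidental parameter problem in the sense of Neyman and Scott [9].

To our knowledge, the available finite-sample theory does not cover this regime. Lyu and Fu [7] analyse a binary contrastive loss with norm-bounded networks, and Jiang [8] gives sample complexity bounds under regularity assumptions. Closest to our first result is the work of Chardon, Pathak and Zhivotovskiy [10]. They determine, up to constant factors, the worst-case likelihood ratio in *binary* logistic regression with a fixed design, and find a logarithmic excess over Wilks' theorem. In TCL, the design is learned and the number of classes grows. Moreover, bounds up to constant factors would not tell us which features win the optimization.

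Here, we make three contributions. First, we find the overfit of TCL with its exact leading constant, which turns out to be the exponent in the upper bound theorem for polytopes [12].

Second, we show that retaining information on the sources costs a full unit of that constant. For common smooth activation functions, all maximizers of the objective therefore collapse.

Finally, we show that fixed piecewise-linear networks are immune to this collapse. For them, the theorem of [1] extends to any $\ell\to\infty$, but not to fixed $\ell$.

Our proofs borrow the neighbourliness of the moment curve [11], the sampling argument behind shallow cuttings [13, 14], and the square-root likelihood ratio argument used with bracketing [16].

## 2 Time-contrastive learning with finite segments

We observe $N=T\ell$ points $\mathbf x_i\in\mathbb R^n$ with segment labels $\tau_i\in\{1,\dots,T\}$, each label occurring $\ell$ times. We write $\operatorname{avg}_i$ for averages over data points and $\langle\cdot\rangle$ for averages over segments. All limits are taken as $T\to\infty$ with $m,n$ fixed, while $\ell$ may depend on $T$. "Whp" means with probability tending to one.

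TCL chooses a feature extractor $\mathbf h:\mathbb R^n\to\mathbb R^m$ from a class $\mathcal H$, together with affine functions $a_1,\dots,a_T$ on $\mathbb R^m$. For any function $a$ of the features, we abbreviate $a(i)=a(\mathbf h(\mathbf x_i))$. Define

$$
r_\tau(i)=\frac{e^{a_\tau(i)}}{\langle e^{a_\sigma(i)}\rangle},\qquad r(i)=r_{\tau_i}(i),\qquad G(\mathbf h,a)=\operatorname{avg}_i\log r(i).
$$

The *gain* $G$ equals $\log T$ minus the training cross-entropy. Its supremum need not be attained, so we call any $(\mathbf h,a)$ with $G\ge\sup G-o(1)$ a *TCL solution*.

A multilayer perceptron (MLP) supplies $\mathbf h$ as its last hidden layer. We call it *soft* if its units are sigmoid, tanh, softplus or ELU. We call it *piecewise linear* if its units are ReLU, leaky ReLU, maxout or absolute value. The weights are unrestricted in both cases.

Let $V$ be the VC dimension of the sets $\{\mathbf x:a(\mathbf h(\mathbf x))>0\}$, where $\mathbf h\in\mathcal H$ and $a$ is affine. It is finite for every fixed architecture of either kind [17].

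## 3 Nonstationary ICA model with random modulations

As in [1], $\mathbf x=\mathbf f(\mathbf s)$ with $\mathbf f$ invertible, and the sources follow a modulated exponential family with statistic $q$. Put $\mathbf g=\mathbf f^{-1}$ and $\mathbf q(\mathbf x)=(q(g_1(\mathbf x)),\dots,q(g_n(\mathbf x)))$. The observations in segment $\tau$ have density $p_\tau=p_{\lambda_\tau}$, where

$$
p_\lambda(\mathbf x)=\exp(\lambda^\top\mathbf q(\mathbf x))\,|\det \mathbf J\mathbf g(\mathbf x)|\,/\,Z(\lambda). \tag{1}
$$

The $\lambda_\tau$ are drawn independently from a law $\pi$ with compact support in the interior of $\{Z<\infty\}$. Given them, all observations are independent.

Let $\bar p=\int p_\lambda\,d\pi$, and let $I$ be the mutual information between $\lambda$ and one observation. The Bayes classifier has $r^*_\tau(i)=p_\tau(\mathbf x_i)/\langle p_\sigma(\mathbf x_i)\rangle$, and we denote its gain by $G^*$. We have $G^*\le I+o(1)$ whp.

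The theory in [1] has two steps: the classifier learns the log-pdf ratios, and therefore the features give $\mathbf q$ up to an affine map. We measure the error in the first step by

$$
\Delta=\operatorname{avg}_{\tau,\sigma,i}\ \min\Big\{1,\ \Big|a_\tau(i)-a_\sigma(i)-\log\frac{p_\tau(\mathbf x_i)}{p_\sigma(\mathbf x_i)}\Big|\Big\}.
$$

We say that $\mathbf h$ *recovers the sources* if $\inf_{\mathbf A,\mathbf d}\operatorname{avg}_i\min\{1,|\mathbf q(\mathbf x_i)-\mathbf A\mathbf h(\mathbf x_i)-\mathbf d|\}\to0$ in probability.

## 4 TCL as memorizer of segment labels

We start with the value of the objective.

**Theorem 1.** *Assume the following:*

- *A1. The data are generated as in Section 3.*
- *A2. The class $\mathcal H$, which may depend on $T$, has $V\le T^{0.9}$.*

*Let $\ell=T^{o(1)}$, and put*

$$
\kappa=\begin{cases}\ell & \text{if } m\ge 2\ell-1,\\ \lfloor m/2\rfloor & \text{otherwise.}\end{cases}
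$$

*Then, whp,*

$$
\sup G\le G^*+(\kappa+o(1))\frac{\log T}{\ell}.
$$

*If $\mathcal H$ is a soft MLP, then also $\sup G\ge(\kappa-o(1))\log T/\ell$.*

The bounds match for stationary data, where $G^*=0$, and for any model when $\ell=o(\log T)$. For comparison, Wilks' theorem would suggest an overfit of only $m/(2\ell)$.

*Sketch of proof* (complete proofs of all theorems are in the Supplementary Material): Soft units can produce features $u,u^2,\dots,u^m$ with the values of $u$ on widely separated scales. Using two features per point, each segment singles out its $\lfloor m/2\rfloor$ largest points without harming the others. Conversely, we show that the classifier weights essentially lie in a few $m$-dimensional polytopes. Triangulating these limits the number of points that a segment can single out. ∎

## 5 When TCL solves nonlinear ICA

We now add the analogue of the rank condition in [1]:

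- *A3. The law $\pi$ is not supported on an affine hyperplane.*

**Theorem 2.** *Assume A1–A3. Let $\mathcal H$ be a soft MLP with $m\ge2$, and suppose that*

$$
\ell\ge 2m+4,\qquad \limsup\ \ell I/\log T<1 .
$$

*Then every TCL solution has the following properties.*

1. *If $m$ is even, all sample canonical correlations between $\mathbf h(\mathbf x_i)$ and $\mathbf q(\mathbf x_i)$ tend to zero in probability. If $m$ is odd, all but possibly the largest do.*
2. *If $m=n$ and $\pi$ has a density, then $\Delta$ is bounded away from zero whp.*

*Sketch of proof:* If either statement failed, one direction of the feature space (two for odd $m$) would live on a single scale. Such directions are useless for memorization, so the constant in Theorem 1 would drop from $\kappa$ to $\kappa-1$. This loses $\log T$ per segment, while the true nonstationarity is worth only $\ell I$. ∎

For even $m$, no subsequent linear ICA can help: the correlation score used in [1] tends to zero. The range of $\ell$ has the right order, since our proof also gives $\Delta\to0$ whenever $\log T\ll\ell=T^{o(1)}$ and $G\ge G^*-o(1)$.

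Piecewise-linear networks behave very differently. For them we need a condition on the tails:

- *A4. There are $C,\gamma>0$ such that $C^{-1}e^{-C|\mathbf x|^\gamma}\le p_\lambda(\mathbf x)\le Ce^{-|\mathbf x|^\gamma/C}$ for all $\lambda\in\operatorname{supp}\pi$.*

This holds for any bi-Lipschitz mixing of Gaussian or Laplacian sources.

**Theorem 3.** *Assume A1, A3 and A4. Let $\mathcal H$ be a piecewise-linear MLP of fixed architecture.*

1. *If $\ell\to\infty$, at any rate, then every $(\mathbf h,a)$ with $G\ge G^*-o(1)$ has $\Delta\to0$ in probability and recovers the sources. This includes all TCL solutions if $\mathcal H$ represents $\mathbf q$ up to an affine map.*
2. *Let $m=n\ge2$ and fix $\ell\ge n+1$. There is a width $W$ with the following property. If $\mathcal H$ is a ReLU MLP with at least two hidden layers, all but the last of width at least $W$, then TCL solutions have $\Delta$ bounded away from zero whp.*

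*Sketch of proof:* On each linear piece, $\log r_\tau$ is concave in $\mathbf x$. A single segment whose points surround a small cube therefore limits how sharp the whole classifier can be on that cube. This rules out memorization. For fixed $\ell$, a finite version of the construction in Theorem 1 still beats the truth. ∎

**Corollary 1.** *Mix $n\ge2$ Laplacian sources by an invertible leaky-ReLU network, and let $\pi$ have a density. Let $\ell\to\infty$ with $\ell=o(\log T)$. Take any fixed ReLU MLP with $m=n$ that can output $(|s_1|,\dots,|s_n|)$. Then its TCL solutions have $\Delta\to0$ and recover the sources. If each ReLU is replaced by softplus, all TCL solutions fail in both senses of Theorem 2.*

*Proof:* Assumptions A1–A4 hold, so Theorem 3(1) and Theorem 2 apply. ∎

**Summary of Theory.** The infinite segments of [1] can be shortened to any $\ell\to\infty$ for fixed piecewise-linear networks, and in general no further. Soft networks collapse below length $\log T/I$. In Corollary 1, the softplus network can approximate the ReLU network arbitrarily well, so its failure is not a lack of expressive power.

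## 6 Conclusion

We determined the exact overfit of TCL with many short segments and used it to describe the maximizers of the objective. Whether they recover the sources depends on the activation function, even for networks of fixed size.

Our results concern global, unpenalized optimization, and our memorizing solutions need extremely large weights. They do not contradict the identifiability theorem of [1], or its experiments, which used weight decay. We do not claim that the constant $1$ in the condition on $\ell I/\log T$ is optimal. That question, and the exact effect of a weight penalty, remain open.

# Supplementary Material

## Preliminaries

Constants $C$ may change between occurrences, but never depend on $T$, $\ell$ or $(\mathbf h,a)$. We write $\mathbf q_i=\mathbf q(\mathbf x_i)$. Convergence "in measure" refers to uniformly chosen indices.

Every whp event below depends only on the data and the $\lambda_\tau$. We may therefore fix a sequence of outcomes in these events and argue deterministically. We include in the events the weak convergence of the empirical laws of $\lambda_\tau$ and $\mathbf q_i$, and the convergence of moments up to order four. The limiting law of $\mathbf q_i$ is not supported on a hyperplane, since its coordinates are nonconstant and independent given $\lambda$.

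**The Bayes classifier.** By compactness of $\operatorname{supp}\pi$, the variable $|\mathbf q|$ has a uniformly bounded exponential moment, and

$$
|\log (p_\lambda/p_{\lambda'})|\le C(1+|\mathbf q|),\qquad |\log r^*_\tau(i)|\le C(1+|\mathbf q_i|). \tag{2}
$$

Put $\hat p=\langle p_\tau\rangle$. Then $G^*=\operatorname{avg}_i\log(p_{\tau_i}/\bar p)(\mathbf x_i)+\operatorname{avg}_i\log(\bar p/\hat p)(\mathbf x_i)$. The first term tends to $I$. Given the $\lambda_\tau$, the product $\prod_i(\bar p/\hat p)(\mathbf x_i)$ has expectation $\prod_\tau(\int p_\tau\bar p/\hat p)^\ell\le1$, by the AM–GM inequality. Hence $G^*\le I+o(1)$ whp.

**Independent labels.** Given the $\lambda_\tau$, let $P'$ be the model in which the labels are i.i.d. uniform and $\mathbf x_i\sim p_{\tau_i}$. Under $P'$ and given the points, the labels are independent with probabilities $r^*_\tau(i)/T$.

Our data, in random order, follow $P'$ conditioned on equal class sizes. That event has probability $N!/(\ell!^TT^N)\ge(e\sqrt\ell)^{-T}$. Consequently, an order-independent statement holds whp if its failure probability under $P'$ is at most $(e^2\ell)^{-T}$.

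**Combinatorial tools.** A *half-space* is a set $\{i:a(\mathbf h(\mathbf x_i))>0\}$, with $\mathbf h\in\mathcal H$ and $a$ affine, or the complement of such a set. By Sauer's lemma, there are at most $2(N+1)^V$ of them. We also use two standard facts.

- **(F1)** [15] Suppose a family of subsets of $\{1,\dots,N\}$ has VC dimension at most $v$. With probability at least $3/4$, a sample of $s\ge2$ independent uniform indices meets every member of size greater than $CvN\log s/s$.
- **(F2)** [12, 13] A polytope defined by $s$ inequalities in $\mathbb R^d$ is covered by $C_ds^{\lfloor d/2\rfloor}$ simplices whose vertices lie in the polytope.

For simple polytopes, (F2) is the upper bound theorem followed by barycentric subdivision. The general case follows by relaxing the inequalities generically and passing to a limit.

## Proof of Theorem 1: lower bound

**Lemma 1.** *Let $1\le k\le\min(\ell,m/2)$ and $0<p\le1/(k\ell)$. Put $B=\log(1/(k\ell p))$, and let $\beta\ge\max(2k+1,2kB\ell)$. Let $u_1,\dots,u_N>0$ be such that any two are equal or differ by a factor of at least $\beta$, and no value occurs more than $pN$ times. Then the features $(u_i,\dots,u_i^m)$ admit a classifier with $G\ge(kB-2)/\ell$.*

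*Proof.* Let $v_1\ge\dots\ge v_k$ be the $k$ largest values in segment $\tau$, with multiplicity. Put

$$
a_\tau=B\Big[1-\prod_{j=1}^k(1-u/v_j)^2\Big],
$$

which is linear in the features. On the data there are three cases.

- If $u$ is one of the $v_j$, then $a_\tau=B$.
- If $u<v_k$, then $0\le a_\tau\le2kB/\beta\le1/\ell$.
- Otherwise $\prod_j|1-u/v_j|\ge(\beta-1)(1-k/\beta)\ge1$, so $a_\tau\le0$.

The points of segment $\tau$ fall in the first two cases, so $\operatorname{avg}_ia_{\tau_i}(i)\ge kB/\ell$. By Jensen's inequality,

$$
\operatorname{avg}_i\log\langle e^{a_\tau(i)}\rangle\le\log(e^{1/\ell}+kpe^B)\le2/\ell. \qquad ∎
$$

Each soft activation has the form $\alpha+(\alpha'+o(1))e^{\alpha'' z}$ as $z\to-\infty$, with $\alpha',\alpha''>0$. The earlier layers can pass on a strictly increasing function $\xi$ of the first input coordinate, and its values $\xi_i$ on the data are almost surely distinct.

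Give the $j$th output unit the input $j\theta\xi/\alpha''-M$, and let $M\to\infty$. After affine rescaling, the features converge to $u_i^j$, where $u_i=e^{\theta\xi_i}$. For a fixed classifier, the gain is continuous in the features. Taking $\theta$ large, Lemma 1 with $p=1/N$ gives $\sup G\ge(k\log(T/k)-2)/\ell$.

If $m<2\ell-1$, take $k=\lfloor m/2\rfloor$; for $m=1$ the claim is trivial. If $m\ge2\ell-1$, take instead

$$
a_\tau=B\Big[u^{2\ell}-\prod_{i:\tau_i=\tau}(u-u_i)^2\Big].
$$

This has degree at most $2\ell-1$, and $G\to\log T$ as $B\to\infty$. ∎

## Proof of Theorem 1: upper bound

We first control the gain when $r$ is truncated at a level $R>1$. Define $z_i$ and $\rho_\tau(i)=\min\{R,e^{a_\tau(i)-z_i}\}$ by requiring $\langle\rho_\tau(i)\rangle=1$. Since $z_i\le\log\langle e^{a_\tau(i)}\rangle$, we have $\rho\ge\min(R,r)$. Put

$$
H=\operatorname{avg}_i\Big\langle\Big(\sqrt{\rho_\tau(i)}-\sqrt{r^*_\tau(i)}\Big)^2\Big\rangle .
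$$

**Lemma 2.** *Assume A1 and A2. Let $R\to\infty$ with $R=T^{o(1)}$, and let $\ell$ be arbitrary. Whp, for all $(\mathbf h,a)$,*

$$
G+\tfrac12H\le G^*+\operatorname{avg}_i\Big(\log\frac{r(i)}R\Big)_++C\Big(\frac{\log(R\ell)}\ell+\frac{\log R}R\Big).
$$

*Proof.* Let $J=\lceil R\log R\rceil$ and $\delta=(\log R)/J$. Define $\Phi(x)=e^{j\delta}$, where $j$ is $\lceil x/\delta\rceil$ clipped to $[-J,J]$. Then

$$
\min(R,e^x)\le\Phi(x)\le e^\delta\min(R,e^x)+1/R.
$$

*Step 1: a small dictionary.* For fixed $\mathbf h$ and $z_i$, consider the sets $\{i:\Phi(v(i)-z_i)>\Phi(v'(i)-z_i)\}$ with $v,v'$ affine. They have at most $(CkJ)^{2(m+1)}$ traces on any $k$ indices, so their VC dimension is $O(\log R)$. By (F1), some sample of $\lceil R^4\rceil$ indices meets every such set of size greater than $N/R^3$.

In the space of affine functions, fix a cube containing all the $a_\tau$. Let $Q_\tau$ be the polytope cut from this cube by those inequalities $v(i)-z_i\le j\delta$, for sampled $i$ and $|j|\le J$, which $a_\tau$ satisfies. Together, these polytopes have at most $R^C$ distinct vertices.

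By Carathéodory's theorem, $a_\tau$ is a convex combination of $m+2$ vertices of $Q_\tau$. Let $\bar a_\tau\ge a_\tau$ be their pointwise maximum. By the choice of the sample, $\Phi(\bar a_\tau(i)-z_i)=\Phi(a_\tau(i)-z_i)$ for all but $(m+2)N/R^3$ indices $i$. Since $\Phi\le R$, Markov's inequality gives

$$
\langle\Phi(\bar a_\tau(i)-z_i)\rangle\le1+4/R \tag{3}
$$

for all but $(m+2)N/R$ indices.

*Step 2: normalization.* As $z$ increases, the vector $(\Phi(\bar a_\tau(i)-z))_\tau$ decreases through a finite chain, which ends at the constant vector $1/R$. Let $(w_\tau(i))_\tau$ be the largest vector in the chain with average at most $1+4/R$.

Then $w\ge1/R$ everywhere, and $w\ge\rho$ wherever (3) holds. Hence

$$
\operatorname{avg}_i\log\frac{\rho_{\tau_i}(i)}{w_{\tau_i}(i)}\le\frac{C\log R}R,\qquad \operatorname{avg}_i\langle|w-\rho|\rangle\le\frac CR. \tag{4}
$$

The matrix $w$ is determined by the choice of $m+2$ dictionary indices for each $\tau$, together with the ordering, at each $i$, of the numbers $v(i)-j\delta$ over vertices $v$ and $|j|\le J$. These orderings are specified by $R^C$ half-spaces. Thus $w$ belongs to a family $\mathcal W$ that depends only on the unlabelled points, with

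$$
\log|\mathcal W|\le CT\log R+R^C(1+V\log(N+1))\le CT\log(R\ell).
$$

*Step 3: union bound.* Fix $w\in\mathcal W$ and put $H_i=\langle(\sqrt{w_\tau(i)}-\sqrt{r^*_\tau(i)})^2\rangle$. Under $P'$, given the points,

$$
\mathbb E\sqrt{w_{\tau_i}(i)/r^*_{\tau_i}(i)}=\langle\sqrt{wr^*}\rangle\le\exp(2/R-H_i/2).
$$

Multiply over $i$, apply Markov's inequality, and sum over $\mathcal W$. Except with probability $(e^2\ell)^{-T}$, every $w\in\mathcal W$ satisfies

$$
\operatorname{avg}_i\big[\log w_{\tau_i}(i)+H_i\big]\le G^*+4/R+C\log(R\ell)/\ell .
$$

By (4), $H\le2\operatorname{avg}_iH_i+C/R$. The lemma follows from (4) and $\log r\le\log\rho+(\log(r/R))_+$. ∎

It remains to count the points above the truncation level. For $\ell=T^{o(1)}$, set

$$
\Lambda=\ell\log T,\quad \omega=\Big(\frac{\log T}{\log\Lambda}\Big)^{1/3},\quad t_1=\lceil\Lambda^{\omega}\rceil,\quad t_2=\lceil\Lambda^{\omega^2}\rceil,\quad R=t_2^3 .
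$$

Then $\omega\to\infty$ and $R=T^{o(1)}$. By a *flat* we mean an affine subspace of the $(m+1)$-dimensional space of affine functions.

**Lemma 3.** *Whp, the following holds uniformly over $\mathbf h\in\mathcal H$, $t\in\{t_1,t_2\}$ and all choices below. Let $c$ be a maximum of at most $t_2^2$ affine functions, and let $D$ be an intersection of at most four half-spaces. Put $S(v)=\{i\in D:v(i)>c(i)\}$.*

*Let $\mathcal T$ be a set of segments. Suppose that the affine functions $v_\tau$, $\tau\in\mathcal T$, lie in a union of at most $t^{1/\sqrt\omega}$ flats of dimension $d$, and that $|S(v_\tau)|\le N/t$. Then*

$$
\#\{i:\tau_i\in\mathcal T,\ i\in S(v_{\tau_i})\}\le\lfloor d/2\rfloor\,|\mathcal T|+o(T).
$$

*Proof.* Assign each $\tau$ to one flat containing $v_\tau$. For each flat, draw $s=\lfloor t/\Lambda\rfloor$ uniform indices. Let $Q$ be the polytope of those $v$ in the flat, within a cube containing the assigned $v_\tau$, for which $S(v)$ misses the sample.

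Each assigned $v_\tau$ lies outside $Q$ with probability at most $1/\Lambda$. By Markov's inequality and (F1), some sample has both of the following properties:

- At most a fraction $2/\Lambda$ of the assigned $v_\tau$ lie outside $Q$.
- Every $v\in Q$ has $|S(v)|\le CN\Lambda^2/t$.

Discard the segments with $v_\tau\notin Q$. In total they contain at most $2N/\Lambda=o(T)$ points.

Cover $Q$ using (F2). To each simplex associate a *container*, namely the union of $S(v)$ over its vertices $v$. By convexity, the container includes $S(v)$ for every $v$ in the simplex.

Over all flats, we obtain a list of $M\le Ct^{\lfloor d/2\rfloor+1/\sqrt\omega}$ containers, each of size at most $CN\Lambda^2/t$. The list is built from $T^{o(1)}$ half-spaces, so given the points there are only $e^{o(T)}$ possible lists.

By (2) and the exponential moment, whp all but $o(T)$ points satisfy $\max_\tau r^*_\tau(i)\le\Lambda^C$. Call these points ordinary. Fix a list, a set $\mathcal T'$ of segments, and a container $K_\tau$ from the list for each $\tau\in\mathcal T'$. Count the ordinary $i$ with $\tau_i\in\mathcal T'$ and $i\in K_{\tau_i}$.

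Under $P'$, given the points, this count is a sum of independent indicators with mean $\mu\le T\Lambda^C/t$. For $z=\lfloor d/2\rfloor|\mathcal T'|+2T/\sqrt\omega$, it reaches $z$ with probability at most

$$
(e\mu/z)^z\le t^{-(1-C/\omega)z}.
$$

Sum over the $M^{|\mathcal T'|}$ assignments, the $2^T$ sets $\mathcal T'$, and the lists. For large $T$, the total is at most $t^{-T/(2\sqrt\omega)}$. This remains below $(e^2\ell)^{-T}$ after summing over $t$ and $d$. ∎

Call $i$ a *spike* if $r(i)>R$. The losses $\log(T/r(i))$ are nonnegative and bound $\max_\sigma a_\sigma(i)-a_{\tau_i}(i)$ from above. If $G\ge-1$, they sum to at most $2T\Lambda$. In that case, all but $o(T)$ segments $\tau$ satisfy

$$
\max_\sigma a_\sigma(i)-a_\tau(i)<\Lambda^2\quad\text{for every } i \text{ in segment }\tau. \tag{5}
$$

**Lemma 4.** *Fix $b\in\{0,1,2\}$ with $b\le m$. Fix bounded open boxes $U_0,\dots,U_b\subset\mathbb R^b$ such that any choice of one point from each of their closures is affinely independent. On the event of Lemma 3, the following holds uniformly.*

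*Let $G(\mathbf h,a)\ge-1$, and let $\mathbf y:\mathbb R^m\to\mathbb R^b$ be affine. Put $D_j=\{i:\mathbf y(i)\in U_j\}$ and $D=\{i:|\mathbf y(i)|_\infty\le\Lambda^3\}$. Let $\mathcal T$ be a set of segments, each contained in $D$ and having more than $\lceil m/2\rceil$ points in every $D_j$. Then these segments contain at most*

$$
\lfloor(m-b)/2\rfloor\,|\mathcal T|+o(T)
$$

*spikes. (For $b=0$, both $D_0$ and $D$ consist of all indices.)*

*Proof. Step 1: an offset.* Let $c$ be the maximum of $a_\sigma$ over $t_2^2$ independent uniform segments $\sigma$, and put $S_\tau=\{i:a_\tau(i)>c(i)\}$. By exchangeability, $\mathbb E\langle|S_\tau|\rangle\le N/t_2^2$.

If $i$ is a spike, at most $e^2T/R$ segments have $a_\sigma(i)\ge a_{\tau_i}(i)-2$, because $\sum_\sigma r_\sigma(i)=T$. Hence $a_{\tau_i}(i)\le c(i)+2$ has probability at most $e^2/t_2$.

We can therefore fix $c$ and discard some segments and some individual spikes, together containing at most $9N/t_2=o(T)$ points, so that

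$$
|S_\tau|\le N/t_2\ \text{ for the remaining segments},\qquad a_{\tau_i}(i)>c(i)+2\ \text{ for the remaining spikes}.
$$

By Lemma 3 with $d=m+1$, any $o(T)$ of the remaining segments contain only $o(T)$ spikes. From now on we may thus discard $o(T)$ segments freely. In particular, we assume (5).

*Step 2: anchors.* Put $E_{\tau j}=\{i\in D_j:a_\tau(i)>c(i)-\Lambda^2\}$. By (5), this set contains all points of segment $\tau$ that lie in $D_j$.

Let $\mathcal T_j$ consist of the remaining $\tau\in\mathcal T$ with $|E_{\tau j}|\le N/t_1$. Lemma 3, with $t=t_1$, $d=m+1$, domain $D_j$ and offset $c-\Lambda^2$, gives

$$
(\lceil m/2\rceil+1)|\mathcal T_j|\le\lceil m/2\rceil|\mathcal T_j|+o(T).
$$

So $|\mathcal T_j|=o(T)$, and we discard these segments.

For the others, $|E_{\tau j}\setminus S_\tau|\ge N/(2t_1)$. A sample of $t_1^2$ uniform indices misses such a set with probability at most $e^{-t_1/2}$. Hence there is one sample in which all but $o(T)$ of the segments have anchors $i_j\in D_j$, $j=0,\dots,b$, satisfying

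$$
-\Lambda^2<a_\tau(i_j)-c(i_j)\le0 .
$$

*Step 3: dimension reduction.* Round these $b+1$ differences to multiples of $\Lambda^{-4}$. There is a unique affine function $\epsilon_\tau$ of $\mathbf y$ whose addition to $a_\tau$ performs the rounding. By the condition on the boxes, its coefficients are $O(\Lambda^{-4})$. Thus $|\epsilon_\tau|\le1$ on $D$ for large $T$.

Put $v_\tau=a_\tau+\epsilon_\tau-1$, so that $a_\tau-2\le v_\tau\le a_\tau$ on $D$. Then $\{i\in D:v_\tau(i)>c(i)\}$ is contained in $S_\tau$, and it contains all remaining spikes of segment $\tau$.

The anchors and the rounded differences place $v_\tau$ in a flat of dimension $m-b$, since the feature vectors of the anchors are affinely independent. For large $T$, the number of such flats is at most

$$
\big(t_1^2(\Lambda^6+2)\big)^3\le t_2^{1/\sqrt\omega}.
$$

Lemma 3 with $t=t_2$ and $d=m-b$ completes the proof. ∎

Since $r\le T$, Lemma 2 now gives

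$$
G+\tfrac12H\le G^*+\Big(\frac{\#\text{spikes}}T+o(1)\Big)\frac{\log T}\ell . \tag{6}
$$

If $m\ge2\ell-1$, there are trivially at most $\kappa T$ spikes. Otherwise $\ell>\lceil m/2\rceil$, and Lemma 4 with $b=0$ gives at most $\kappa T+o(T)$ spikes whenever $G\ge-1$. As $\sup G\ge0$, this proves Theorem 1. ∎

## From log-pdf ratios to features

The next lemma includes an approximate version of the linear algebra in [1].

**Lemma 5.** *Assume A1 and A3.*

*(a) If $R\to\infty$ and $H\to0$, then $\Delta\to0$.*

*(b) If $\Delta\to0$, there are affine maps $\mathbf y=\mathbf A\mathbf h+\mathbf d$ with $\mathbf y(i)-\mathbf q_i\to0$ in measure.*

*(c) If $\Delta\to0$ and $m=n$, then for all but $o(T^2)$ pairs $(\sigma,\tau)$, everywhere on the feature space,*

$$
\Big|a_\sigma-a_\tau-(\lambda_\sigma-\lambda_\tau)^\top\mathbf y+\log\frac{Z(\lambda_\sigma)}{Z(\lambda_\tau)}\Big|\le o(1)(1+|\mathbf y|). \tag{7}
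$$

*Proof.* (a) By (2), $\log r^*$ is bounded in measure. Hence $\log\rho-\log r^*\to0$ in measure, and $\rho<R$ on all but a vanishing fraction of pairs $(\tau,i)$. Thus $a_\tau(i)-z_i-\log r^*_\tau(i)\to0$ in measure. Subtract these expressions for two segments.

(b) By A3, there are $n+1$ small balls of positive $\pi$-mass such that choices of one point from each are uniformly affinely independent. Pick segments $\sigma_0,\dots,\sigma_n$ at random, one with its $\lambda$ in each ball.

The expected truncated error of each pair $(\sigma_j,\sigma_0)$ is $O(\Delta)$. So for some choice, in measure,

$$
a_{\sigma_j}(i)-a_{\sigma_0}(i)=(\lambda_{\sigma_j}-\lambda_{\sigma_0})^\top\mathbf q_i-\log\frac{Z(\lambda_{\sigma_j})}{Z(\lambda_{\sigma_0})}+o(1).
$$

Solving this uniformly invertible system for $\mathbf q_i$ defines $\mathbf y$.

(c) The empirical law of $\mathbf y$ converges to a law not supported on a hyperplane. Hence $\mathbf A$ is eventually invertible, and the expression inside the absolute value in (7) is affine in $\mathbf y$. For all but $o(T^2)$ pairs it tends to zero in measure, so its coefficients tend to zero. ∎

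If $\log T\ll\ell=T^{o(1)}$ and $G\ge G^*-o(1)$, then (6) and Lemma 4 give $H\to0$. Lemma 5(a) then proves the remark following Theorem 2.

## Proof of Theorem 2

Let $b=1$ for even $m$ and $b=2$ for odd $m$, so that $\lfloor(m-b)/2\rfloor=\kappa-1$. By A3 we have $I>0$, and hence $\ell=O(\log T)$.

**Claim.** *Along no subsequence of TCL solutions are there affine maps $\mathbf y:\mathbb R^m\to\mathbb R^b$ such that:*

- *(α) the empirical law of $\mathbf y(i)$ converges to a law not supported on an affine hyperplane;*
- *(β) all but $o(T)$ segments lie entirely in $\{|\mathbf y|_\infty\le\Lambda^3\}$.*

Suppose otherwise. Choose boxes as in Lemma 4 around $b+1$ affinely independent support points of the limit law. Each $D_j$ then contains at least $\eta N$ points, for some $\eta>0$.

Consider two kinds of functions of a segment: the fraction of its points in $D_j$, and the indicator that it has more than $\lceil m/2\rceil$ points in every $D_j$. As $\mathbf h$, $\mathbf y$ and the boxes vary, each has at most $(2(2N+1)^V)^{12}=e^{o(T)}$ value vectors on any $2T$ segments. The segments are i.i.d., so symmetrization gives a uniform law of large numbers for both.

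The first law shows that the region defining $D_j$ has $\bar p$-mass at least $\eta/2$. By (2), it has mass at least some $\eta'>0$ under every $p_\lambda$.

Since $\ell\ge2m+4\ge(b+1)(\lceil m/2\rceil+1)$, the indicator has expectation at least a number $\gamma_\ell\ge(\eta')^{2m+4}$, and we can take $\gamma_\ell\to1$ as $\ell\to\infty$. By the second law and (β), at least $(\gamma_\ell-o(1))T$ segments satisfy the conditions of Lemma 4.

Apply that lemma to these segments, and apply it with $b=0$ to the rest. Then (6) yields

$$
G\le I+(\kappa-\gamma_\ell+o(1))\log T/\ell .
$$

The lower bound in Theorem 1 now forces $\gamma_\ell\le\ell I/\log T+o(1)$. On a subsequence with bounded $\ell$, the right side tends to zero. On a subsequence with $\ell\to\infty$, the left side tends to one. Both are impossible, which proves the Claim.

**Part 1.** Suppose the $b$th canonical correlation is at least $\varepsilon>0$ along a subsequence. Let $\mathbf y$ consist of the first $b$ canonical variates of $\mathbf h$, with zero sample mean and identity sample covariance.

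For each unit vector $\mathbf v$, some standardized linear combination $\phi$ of $\mathbf q$ has sample covariance at least $\varepsilon$ with $\mathbf v^\top\mathbf y$. In empirical norms, Hölder's inequality gives

$$
\varepsilon\le\|\phi\|_4\,\|\mathbf v^\top\mathbf y\|_{4/3}\le C\|\mathbf v^\top\mathbf y\|_1^{1/2}.
$$

The empirical laws of $\mathbf y$ are tight and uniformly integrable. Any limit therefore has mean zero and satisfies $\mathbb E|\mathbf v^\top\mathbf y|>0$ for all unit $\mathbf v$, which gives (α).

By Chebyshev's inequality, at most $2N/\Lambda^6=o(T)$ points have $|\mathbf y|_\infty>\Lambda^3$, which gives (β). This contradicts the Claim.

**Part 2.** Suppose $\Delta\to0$ along a subsequence, and take $\mathbf y$ from Lemma 5. Its first $b$ coordinates satisfy (α).

Since $\pi$ has a density, almost every $\lambda$ is interior to the convex hull of $\operatorname{supp}\pi$. Given $\varepsilon>0$, compactness of the unit sphere therefore provides $\eta>0$ such that the convex set

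$$
\big\{\lambda:\ \pi\{\lambda':(\lambda'-\lambda)^\top\mathbf v>\eta\}\ge2\eta\ \text{ for all unit }\mathbf v\big\}
$$

has $\pi$-mass at least $1-\varepsilon$.

Weak convergence to a law with a density is uniform over convex sets [18]. Hence all but $(\varepsilon+o(1))T$ segments $\tau$ satisfy (5) and have the following property: for every unit $\mathbf v$, some $\sigma$ satisfies both (7) and $(\lambda_\sigma-\lambda_\tau)^\top\mathbf v>\eta$.

For a point $i$ of such a segment, take $\mathbf v$ in the direction of $\mathbf y(i)$. Then $(\eta-o(1))|\mathbf y(i)|-C\le\Lambda^2$, so $|\mathbf y(i)|\le\Lambda^3$ for large $T$. As $\varepsilon$ was arbitrary, (β) holds, again contradicting the Claim. ∎

## Proof of Theorem 3

There is a constant $P$ such that every $\mathbf h\in\mathcal H$ is affine on the cells of some arrangement of $P$ hyperplanes. Constants below may depend on $P$.

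**Lemma 6.** *Assume A1, A4 and $\ell\ge n+1$. Whp, for all $(\mathbf h,a)$ with $G\ge-1$ and all $R\ge1$,*

$$
\operatorname{avg}_i(\log(r(i)/R))_+\le CR^{-1/C}+C/\log T .
$$

*Proof.* Let $\delta$ range over the powers of two between $(\log T)^{-4}$ and a small constant $\delta_0$. By A4, the ball of radius $\zeta=(C\log(1/\delta))^{1/\gamma}$ has probability at least $1-\delta$. Moreover, $p_\lambda\ge\delta^C$ on the ball of radius $\zeta+1$, whose volume is at most $1/\delta$.

Consider the grid cubes $Q$ of side $\delta$ that meet the smaller ball. For each $Q$, fix $n+1$ grid cubes in its $C\delta$-neighbourhood such that the convex hull of any choice of one point from each contains the concentric dilate $3Q$.

Form $\lfloor\ell/(n+1)\rfloor$ disjoint groups of $n+1$ points in each segment. Say that a group *surrounds* $Q$ if it has one point in each of these cubes. By Hoeffding's inequality over segments, whp the following hold for all $\delta$ and $Q$:

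- A fraction at most $2\delta$ of the data lies outside the smaller ball.
- A fraction at most $C\delta^n$ of the data lies in $Q$.
- A fraction at least $\delta^C$ of the groups surrounds $Q$.

Now fix $(\mathbf h,a)$, and regard $r_\tau$ as a function of $\mathbf x$. Put

$$
\Gamma=1+\operatorname{avg}_i(-\log r(i))_+,\qquad M_\tau=\int_{|\mathbf x|\le\zeta+1}r_\tau(\mathbf x)\,d\mathbf x .
$$

Since $\langle r_\tau\rangle=1$ everywhere, $\langle M_\tau\rangle\le1/\delta$.

Call $Q$ *good* if its $C\delta$-neighbourhood meets none of the $P$ hyperplanes. Good cubes contain all but a fraction $C\delta\zeta^{n-1}\le C\sqrt\delta$ of the data. On the neighbourhood of a good cube, each $\log r_\tau$ is concave and each $\log(r_\sigma/r_\tau)$ is affine.

Fix a good cube. By Markov's inequality, it is surrounded by a group, from some segment $\tau$ with $M_\tau\le\delta^{-C}$, on which $\log r_\tau\ge-B$ with $B=\Gamma\delta^{-C}$. By concavity, $\log r_\tau\ge-B$ throughout $3Q$.

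Let $B'$ be the maximum of $\log r_\tau$ on $3Q$. Contracting $3Q$ by one half towards the maximizer gives a cube on which $\log r_\tau\ge(B'-B)/2$. Hence $\delta^ne^{(B'-B)/2}\le M_\tau$, and so $B'\le CB$. Being concave and bounded by $CB$ in absolute value on $3Q$, the function $\log r_\tau$ is $L$-Lipschitz on $2Q$, with $L=CB/\delta$.

Take any segment $\sigma$ and any $\mathbf x\in Q$. On half of the ball of radius $1/L$ about $\mathbf x$, the affine function $\log(r_\sigma/r_\tau)$ is at least its value at $\mathbf x$. On that half-ball, $r_\sigma\ge r_\sigma(\mathbf x)/e$. Integrating gives $r_\sigma(\mathbf x)\le CL^nM_\sigma$.

All but a fraction $\delta$ of the segments have $M_\sigma\le\delta^{-2}$. So $r(i)>(\Gamma/\delta)^C$ holds for at most a fraction $C\sqrt\delta$ of the data. Summing over the smaller values of $\delta$, and using $r\le T$ beyond the smallest one, we obtain

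$$
\operatorname{avg}_i\big(\log r(i)-C\log(\Gamma/\delta)\big)_+\le C\sqrt\delta+C/\log T. \tag{8}
$$

Since $G\ge-1$, inequality (8) with the largest $\delta$ gives

$$
\Gamma\le2+\operatorname{avg}_i(\log r(i))_+\le C+C\log\Gamma.
$$

Hence $\Gamma\le C$. The lemma follows from (8) by taking $\delta$ of order $R^{-1/C}$, clipped to its range. ∎

**Part 1.** Take $R=\min(\ell,\log T)$. Lemma 2 applied to $a=0$ shows that $G^*\ge-o(1)$, so $G\ge-1$ eventually. Lemmas 2 and 6 then give $G+H/2\le G^*+o(1)$. Hence $H\to0$, and Lemma 5(a,b) finishes the proof.

**Part 2.** Let $k=\lfloor m/2\rfloor$, and choose a constant $K$ with $(k\log(K/(2k\ell))-2)/\ell>I+1$. Sort the data by their first coordinate into $K$ groups of size at most $2N/K$. Put $u_i=\beta^j$ on the $j$th group, with $\beta$ as in Lemma 1.

On the data, every power of $u$ is an affine combination of the same $K-1$ ramps, and each ramp is a difference of two ReLU units. Later layers can pass on these positive values. With $W=\max(2K,m)$, Lemma 1 therefore gives $\sup G>I+1$.

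Suppose that TCL solutions have $\Delta\to0$ along a subsequence. For all but $o(T)$ segments $\tau$, inequality (7) holds for all but $o(T)$ segments $\sigma$. Keep only those $\sigma$ in the average

$$
1/r(i)=\langle e^{a_\sigma(i)-a_{\tau_i}(i)}\rangle.
$$

Using (2) and Lemma 5(b), we find that $(\log r(i)-\log r^*_{\tau_i}(i))_+\to0$ in measure. This quantity is uniformly integrable by Lemma 6 and (2). Hence $G\le G^*+o(1)\le I+o(1)$, a contradiction. ∎
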